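\documentclass[10pt,english,reqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Lasso}{Lasso}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ox}{\overline{x}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\poly}{\mathrm{poly}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lem}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}

\title{Diagonal Linear Networks and the~Complexity~of~Early~Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

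\begin{document}

\maketitle

\begin{abstract}
The training of a diagonal linear network ends at the solution of a convex program, and under a monotonicity assumption its averaged trajectory follows the lasso regularization path. We show that no description of this kind holds for all data, unless the polynomial hierarchy collapses: predicting an early-stopped diagonal linear network is $\PSPACE$-complete. This holds for the gradient flow from a fixed initialization, although this flow is a convex gradient flow in dual variables. From a vanishing initialization, hardness holds at constant relative accuracy. We also locate the transition. With $d$ features, the problem reduces to the lasso when the Gram matrix is within $1/(1+\sqrt d)$ of the identity, and it is $\PSPACE$-complete at distance $d^{-1/2+\gamma}$ for every $\gamma>0$. Finally, the largest number of saddles visited with $n\leq d$ samples is $\Theta(d/n)^{\lfloor n/2\rfloor}$.
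\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

\paragraph*{Context.}
The theory of implicit regularization tries to replace a training algorithm by an optimization problem: one looks for a penalty whose explicit use would return the same predictor. For linear models, this can be done along the whole trajectory, and early stopping is close to ridge regression \cite{ali,wu}. The natural next case is that of diagonal linear networks (DLNs).

Let $X\in\R^{n\times d}$, $y\in\R^n$ and
\[
\ell(x)=\tfrac12\Vert Xx-y\Vert^2\,,\qquad M=X^\top X\,.
\]
A DLN writes the regressor as a component-wise product $x=u\circ v$. It is trained by
\begin{equation}\label{eq:flow}
\frac{\diff u}{\diff t}=-v\circ\nabla\ell(x)\,,\qquad
\frac{\diff v}{\diff t}=-u\circ\nabla\ell(x)\,,\qquad
u(0)=\sqrt\eps\,\one\,,\quad v(0)=0\,.
\end{equation}
We write $x^\eps(t)$ for the resulting regressor and $\ox^\eps(t)=\frac1t\int_0^t x^\eps$ for its average.

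The end point $x^\eps(\infty)$ minimizes an explicit convex function among the minimizers of $\ell$, and this function becomes the $1$-norm as $\eps\to0$ \cite{woodworth}. In the same limit, the trajectory jumps from saddle to saddle \cite{berthier23,pesme,bpv}. Berthier \cite{berthier25} compared it with the minimizers $x(\mu)$ of
\[
\Lasso(x,\mu)=\ell(x)+\frac1\mu\Vert x\Vert_1\,.
\]
He proved that if $\mu\mapsto\mu x(\mu)$ is coordinate-wise monotone, then for all $s>0$,
\begin{equation}\label{eq:berthier}
\Lasso\left(\ox^\eps\left(\tfrac s2\log\tfrac1\eps\right),s\right)\xrightarrow[\eps\to0]{}\min_x\Lasso(x,s)\,.
\end{equation}
Without monotonicity, the two paths differ. This leaves a basic question open. Is the early-stopped network always the solution of \emph{some} optimization problem, perhaps a corrected lasso with a nonconvex or data-dependent penalty?

\paragraph*{Contributions.}
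We answer this question in the negative, under a standard assumption of complexity theory. Informally: \emph{the training of a DLN can carry out any computation that uses polynomial memory, and it displays the result in the regressor.} We prove the following.
\begin{itemize}
\item Predicting $x^\eps(t)$ or $\ox^\eps(t)$ is $\PSPACE$-complete, already for $\eps=1$.
\item In the regime of Eq.~\eqref{eq:berthier}, approximating the averaged trajectory within $0.1\%$ is $\PSPACE$-hard. Hence it is not described by the minimizers of any efficiently computable objective, convex or not, unless the polynomial hierarchy collapses.
\item The equivalence with the lasso always holds when $\Vert M-I\Vert\leq 1/(1+\sqrt d)$. The problem is $\PSPACE$-complete when only $\Vert M-I\Vert\leq d^{-1/2+\gamma}$ is assumed.
\item The largest number of saddles on a trajectory is $\Theta(d/n)^{\lfloor n/2\rfloor}$.
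\end{itemize}
No chaos is involved. In dual variables, Eq.~\eqref{eq:flow} is the gradient flow of a sum of hyperbolic cosines and a linear term, so two dual trajectories never move apart. Our proof thus also shows that following the gradient flow of an explicit smooth \emph{convex} function is $\PSPACE$-hard.

\paragraph*{Outline.}
Sec.~\ref{sec:general} states the results for general designs, and ends with a discussion of related work. Sec.~\ref{sec:ortho} states the results for nearly orthonormal designs. The proofs are in Secs.~\ref{sec:proofs-general} and~\ref{sec:proofs-ortho}. All hardness results rest on one construction, Prop.~\ref{prop:embedding}.

\paragraph*{Notations.}
We write $\Vert.\Vert$ for the Euclidean and operator norms, $X_c$ for the columns of $X$ and $\one$ for the all-ones vector. Scalar functions act on vectors component-wise. For a continuous function $E$ of time, its \emph{record} is
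\[
E^*(s)=\max_{0\leq s'\leq s}\max(E(s'),0)\,.
\]
Numerical inputs are rationals written in binary, and $\poly$ stands for a polynomial in the length of the input. A problem with a promise is $\PSPACE$-complete if it is solvable in polynomial space on the inputs that meet the promise, and if every language of $\PSPACE$ reduces in polynomial time to such inputs. Our reductions start from quantified formulas
\begin{equation}\label{eq:qbf}
\Phi=\forall\beta_1\,\exists\beta_2\cdots\forall\beta_{r-1}\,\exists\beta_r\ \varphi(\beta_1,\dots,\beta_r)\,,
\end{equation}
with $\varphi$ in conjunctive normal form. Deciding their truth is $\PSPACE$-complete \cite{stockmeyer}. We denote by $N$ the length of $\Phi$, and set $\chi=1$ if $\Phi$ is true and $\chi=-1$ otherwise.

\section{The general case --- statement of the results}\label{sec:general}

\paragraph*{Setting.}
For $\eps<1$, we set $L=\log\frac1\eps$ and use the rescaled time $s=2t/L$ of \cite{berthier25}. An argument named $s$ always refers to this scale. The dual variable is
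\[
q^\eps(s)=\int_0^s\left(y-Xx^\eps(s')\right)\diff s'=s\left(y-X\ox^\eps(s)\right)\,.
\]
As $\eps\to0$, it converges to the solution of
\begin{equation}\label{eq:limit}
\frac{\diff q}{\diff s}\in y-N_K(q)\,,\qquad q(0)=0\,,\qquad K=\{q:\Vert X^\top q\Vert_\infty\leq1\}\,,
\end{equation}
where $N_K$ is the normal cone of $K$. This limit is piecewise affine; see \cite{pesme,bpv} or Lemma~\ref{lem:limit}. On each piece the residual $\diff q/\diff s$ is constant, so the network rests at a critical point of the loss. We call the number of pieces the \emph{number of saddles}. It counts the origin and the final minimizer.

\subsection{Hardness from a fixed initialization}

\begin{theorem}\label{thm:fixed}
Let $\eps=1$ and $x=x^\eps$. The following problem is $\PSPACE$-complete: given $X$, $y$ and $t$ such that $|x_1(t)-x_2(t)|\geq1$, find the sign of $x_1(t)-x_2(t)$. The same holds with $\ox$ in place of $x$.

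The problem for $x$ remains $\PSPACE$-hard for gradient descent, when the step size and the number of iterations are part of the input.
\end{theorem}

The quantity $x_1-x_2$ is the prediction of the network on the test input $(1,-1,0,\dots,0)$. The difficulty does not come from a delicate choice of $t$: the instance that we build from $\Phi$ has the answer $\chi$ at all times in $[t,2^Nt]$.

\subsection{No variational description from a vanishing initialization}

In Thm.~\ref{thm:fixed}, the two coordinates that carry the answer may be much smaller than $\Vert x\Vert_1$. In the limit $\eps\to0$, the answer can be carried by a constant fraction of the regressor.

\begin{theorem}\label{thm:macro}
From a formula $\Phi$, one can compute in polynomial time $y\neq0$ and a matrix $X$, whose columns have norms in $[1/2,2]$, with the following property. For all small enough $\eps$ and all $s\in[5,6\cdot2^N]$,
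\[
\Vert\ox^\eps(s)\Vert_1\leq3\Vert y\Vert\,,\qquad
\chi\cdot\left(\ox^\eps_1(s)-\ox^\eps_2(s)\right)\geq\frac{\Vert y\Vert}{330}\,.
\]
\end{theorem}

To draw the consequence, we use a permissive definition. A \emph{variational description} consists of a polynomial $\pi$ and a rational-valued objective $J(x;X,y,s)$ computable in polynomial time. It must satisfy the following for every input $(X,y,s)$, say of length $l$. Each minimizer $x$ of $J(.;X,y,s)$ among the vectors written with at most $\pi(l)$ bits obeys
\[
\Vert x-\ox\Vert_1\leq10^{-3}\Vert\ox\Vert_1
\]
for some accumulation point $\ox$ of $\ox^\eps(s)$ as $\eps\to0$. The objective may be nonconvex or discontinuous, and it need not be the sum of a loss and a penalty.

\begin{corollary}\label{cor:variational}
If a variational description exists, then $\PSPACE=\mathsf P^{\mathsf{NP}}$, and the polynomial hierarchy collapses. If moreover $J$ can be minimized in polynomial time, then $\PSPACE=\mathsf P$.
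\end{corollary}

\subsection{The number of saddles}

Let $\cN(n,d)$ be the largest number of saddles over all $X\in\R^{n\times d}$ and $y\in\R^n$. Pesme and Flammarion \cite{pesme} bounded the number of jumps by $\min(2^d,\sum_{k\leq n}\binom dk)$, which is of order $d^n$ for fixed $n$. The true exponent is $\lfloor n/2\rfloor$.

\begin{theorem}\label{thm:count}
For all $2\leq n\leq d$,
\[
\left\lfloor\frac dn\right\rfloor^{\lfloor n/2\rfloor}\leq\cN(n,d)\leq2^{n+1}\binom{2d}{\lfloor n/2\rfloor}\,.
\]
In particular, $\cN(n,d)^{1/\lfloor n/2\rfloor}$ lies between two universal multiples of $d/n$.
\end{theorem}

\subsection{Related work and final remarks}

\paragraph*{Additional related work.}
Earlier negative results on implicit regularization concern the end point of richer models. They exclude norms for matrix factorization \cite{razin,li}, or data-independent penalties for ReLU neurons \cite{vardi}. Cor.~\ref{cor:variational} is conditional, but it allows any efficient dependence on the data, and it applies to a model whose end point is fully understood.

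The lasso path can have exponentially many pieces \cite{mairal}, and so can the path of a support vector machine \cite{gartner}. Each point of these paths is nevertheless computable in polynomial time, so a long path does not by itself imply hardness. The dynamics~\eqref{eq:limit} are known in inverse problems as the inverse scale space flow \cite{burger}. On general polyhedra they are the gravitational method of linear programming, for which exponentially long paths were found in \cite{morin}. Our use of widely separated scales belongs to the tradition of \cite{klee,morin}. The lower bound of Thm.~\ref{thm:count} adapts to this flow the idea of deformed products \cite{amenta}. Iterated zigzag maps are familiar from \cite{telgarsky}, and our memory cell is the play operator of hysteresis theory \cite{krasnoselskii}.

Several discrete algorithms for tractable problems are $\PSPACE$-hard to follow. Examples are the simplex method \cite{adler,fearnley} and online gradient descent, which cycles through a list of different losses \cite{chatziafratis}. Reflected motions with oblique reflections can simulate counter machines \cite{gamarnik}. Here there is no pivoting rule and no schedule of examples, and the reflections are orthogonal. We do not know of an earlier $\PSPACE$-hardness result for DLNs, or for the gradient flow of a single convex function.

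\paragraph*{Final remarks.}
Our results are worst-case statements, and the instances use numbers of exponentially different magnitudes. This is unavoidable in Thm.~\ref{thm:fixed} unless $\mathsf P=\PSPACE$: the algorithm of Lemma~\ref{lem:space} runs in polynomial time when $t$, $\Vert X\Vert$ and $\Vert y\Vert$ are polynomially bounded. We do not know how many saddles remain after a random perturbation of the data.

The results are also compatible with approximate optimality for the lasso objective \cite{berthier25} and with statistical guarantees for early stopping \cite{vaskevicius}. In fact, by Eq.~\eqref{eq:crandall} below, the limit of the \emph{fitted values} $X\ox^\eps(s)$ can be approximated within $\delta\Vert y\Vert$ by solving $O(\delta^{-2})$ convex quadratic programs. The hard part is the choice among regressors that fit the training data almost identically. This is the choice that a theory of implicit regularization is meant to explain.

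\section{The nearly orthonormal case --- statement of the results}\label{sec:ortho}

\paragraph*{Setting.}
One may hope that the difficulty disappears on well-conditioned designs. We now assume that $M$ is invertible, so that $\ox^\eps(s)$ converges to
\begin{equation}\label{eq:primal}
\ox(s)=M^{-1}X^\top\left(y-q(s)/s\right)\,.
\end{equation}
The \emph{selection problem} is the following: given $X$, $y$ and $s$ such that either $\ox_1(s)=0$ or $\ox_1(s)\geq1$, decide which case holds.

\subsection{The lasso regime}

The first statement is a direct consequence of Eq.~\eqref{eq:berthier} and of the positive cone condition of \cite{efron}. We include it for comparison.

\begin{proposition}\label{prop:easy}
If $\Vert M-I\Vert\leq1/(1+\sqrt d)$, then $\ox(s)$ is the minimizer of $\Lasso(.,s)$. There are at most $d+1$ saddles, and the selection problem is solvable in polynomial time.
\end{proposition}

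\subsection{The hard regime}

The exponent $1/2$ cannot be lowered, even if the lasso is replaced by any other tractable problem, unless $\mathsf P=\PSPACE$.

\begin{theorem}\label{thm:ortho}
For every fixed $\gamma\in(0,1/2)$, the selection problem restricted to the designs with $\Vert M-I\Vert\leq d^{-1/2+\gamma}$ is $\PSPACE$-complete.
\end{theorem}

\begin{theorem}\label{thm:ortho-count}
For all $d\geq2$ and $\delta\in(0,1)$, there is an instance with $n=d$ and $\Vert M-I\Vert\leq\delta$ that has at least $2^{\lfloor\delta^2d/162\rfloor}$ saddles. There is also an instance with $n=d$ and $X$ invertible that has at least $2^{\lfloor d/2\rfloor}$ saddles.
\end{theorem}

Thus a small restricted isometry constant, even at all orders, does not make the trajectory simple. The same square root appears in the analysis of \cite{vaskevicius}, which requires a restricted isometry constant of order $k^{-1/2}$ for $k$-sparse signals.

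\section{The general case --- proofs of the results}\label{sec:proofs-general}

After a sketch in Sec.~\ref{sec:sketch}, we recall the dual dynamics in Sec.~\ref{sec:dual} and give the polynomial-space algorithms in Sec.~\ref{sec:space}. Sec.~\ref{sec:circuits} defines a model of circuits, and Sec.~\ref{sec:embedding} shows that DLNs simulate it. Sec.~\ref{sec:qbf} builds a circuit that evaluates $\Phi$. The theorems are proved in Secs.~\ref{sec:proof-hard} and~\ref{sec:proof-count}.

\subsection{Sketch of proof of Thms.~\ref{thm:fixed} and~\ref{thm:macro}}\label{sec:sketch}

The dual variable is a point that drifts with velocity $y$ and slides along the walls of $K$. The coordinates of $x$ are the reactions of the walls. For $\eps>0$ the walls are soft, with a thickness of order $1/L$.

\paragraph*{Breaking the symmetry.}
In a gradient flow, interactions are reciprocal. We write the $j$-th dual coordinate as $\eta^jp_j$ with $\eta$ small. A wall that involves $p_1,\dots,p_j$ then pushes $p_j$ and hardly moves the earlier coordinates. We obtain a feedforward system in which each coordinate moves between walls placed by its predecessors.

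\paragraph*{Logic and memory.}
A coordinate that drifts quickly against two ceilings equals their minimum, which gives logic gates. A coordinate without drift between two parallel walls stays where it was last pushed, which gives one bit of memory. There is no feedback, but none is needed to evaluate $\Phi$. Nested sweeps enumerate the assignments, and two bits per quantifier store the partial results.

\paragraph*{Precision.}
The computation has exponentially many steps, while Thm.~\ref{thm:fixed} only allows $L$ to be polynomial. Each gate then makes an inverse-polynomial error, and the sweeps amplify these errors exponentially. We therefore design a circuit whose correctness does not depend on the timing of the sweeps. Its analysis only uses the intermediate value theorem.

\subsection{The dual dynamics}\label{sec:dual}

Eq.~\eqref{eq:flow} gives $u\pm v=\sqrt\eps\exp(\pm X^\top\int_0^t(y-Xx))$. In rescaled time, this reads
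\begin{equation}\label{eq:dual}
\frac{\diff q^\eps}{\diff s}=y-Xx^\eps\,,\qquad x^\eps=x^+-x^-\,,\qquad
x^\pm=\tfrac14\exp\left(L(\pm X^\top q^\eps-\one)\right)\,.
\end{equation}
This is the gradient flow of the convex function $\psi-\langle y,.\rangle$, where $\psi(q)=\frac{\eps}{2L}\sum_c\cosh(L\langle X_c,q\rangle)$. Along such a flow, both the value and the speed are nonincreasing. Hence
\begin{equation}\label{eq:energy}
\Vert\diff q^\eps/\diff s\Vert\leq\Vert y\Vert\,,\qquad\psi(q^\eps(s))\leq\psi(0)+s\Vert y\Vert^2\,.
\end{equation}
By \cite[Thm.~3.1]{brezis}, Eq.~\eqref{eq:limit} has a unique Lipschitz solution. Its right derivative $\dot q(s)$ is the projection of $y$ on the tangent cone of $K$ at $q(s)$, and $\Vert\dot q\Vert$ is nonincreasing. The next lemma is essentially known \cite{pesme,bpv}. We prove it in the form that we need.

\begin{lem}\label{lem:limit}
As $\eps\to0$, $q^\eps\to q$ uniformly on bounded intervals. The path $q$ is piecewise affine, and it has at most as many pieces as $K$ has nonempty faces.
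\end{lem}

\begin{proof}
The vector $\xi=y-\dot q$ belongs to $N_K(q)$ and $\Vert\xi\Vert\leq\Vert y\Vert$. As $\psi$ is convex and nonnegative,
\[
\frac{\diff}{\diff s}\frac12\Vert q^\eps-q\Vert^2=\langle\nabla\psi(q^\eps),q-q^\eps\rangle+\langle\xi,q^\eps-q\rangle\leq\psi(q)+\Vert y\Vert\dist(q^\eps,K)\,.
\]
We have $\psi\leq d/L$ on $K$. By Eq.~\eqref{eq:energy}, on bounded intervals $q^\eps$ is bounded and $\Vert X^\top q^\eps\Vert_\infty\leq1+O(\log L/L)$. Thus the right-hand side tends to $0$ uniformly.

The vector $\dot q(s)$ only depends on the smallest face that contains $q(s)$. It therefore suffices to show that $q$ is affine on any interval where $\Vert\dot q\Vert$ has a constant value $a$. Take $s_0<s$ in this interval and let $w=(q(s)-q(s_0))/(s-s_0)$. Then $w$ lies in the tangent cone at $q(s_0)$ and $\Vert w\Vert\leq a$. Also $\langle y,w\rangle=a^2$, because $\langle y,\dot q\rangle=\Vert\dot q\Vert^2$. Hence $\Vert y-w\Vert^2\leq\Vert y\Vert^2-a^2=\Vert y-\dot q(s_0)\Vert^2$. The projection is unique, so $w=\dot q(s_0)$.
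\end{proof}

\subsection{Algorithms in polynomial space}\label{sec:space}

\begin{lem}\label{lem:space}
Let $X$, $y$, a time and an accuracy $\tau>0$ be given.
\begin{enumerate}[label=(\arabic*)]
\item For $\eps=1$, one can compute $x(t)$ and $\ox(t)$ within $\tau$ in polynomial space.
\item For $\eps=1$, one can compute in polynomial time a step size $h$ such that $t/h$ iterations of gradient descent approximate $x(t)$ within $\tau$.
\item If $M$ is invertible, one can compute the limit $\ox(s)$ within $\tau$ in polynomial space.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $Q(t)=\int_0^t(y-Xx)$. Then $x=\frac12\sinh(2X^\top Q)$, and $Q$ is the gradient flow of $\Psi(Q)=\frac14\sum_c\cosh(2\langle X_c,Q\rangle)-\langle y,Q\rangle$. As in Eq.~\eqref{eq:energy}, the sum of the hyperbolic cosines is at most $d+4t\Vert y\Vert^2$ up to time $t$. Consider the tube formed by the balls of radius $1/(2+2\Vert X\Vert)$ centered on the trajectory. In the tube this sum is at most $e$ times larger. So the arguments of $\cosh$ are polynomially bounded there, and $0\preceq\nabla^2\Psi\preceq HI$ with $H=e\Vert X\Vert^2(d+4t\Vert y\Vert^2)$.

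If $hH\leq1$, the Euler map $Q\mapsto Q-h\nabla\Psi(Q)$ is $1$-Lipschitz on each of these balls. Its local error is at most $h^2H\Vert y\Vert$. Suppose that each step is further perturbed by at most $h^2E$. The errors add up, so the total error is at most $th(H\Vert y\Vert+E)$, provided that this is less than the radius of the tube. It thus suffices to take $h=2^{-\poly}t$ and to round to $\poly$ bits. We only store the current iterate, the step counter and a Riemann sum for $\ox$.

(2) Iteration $l$ multiplies $u\pm v$ by $\one\pm hg_l$, where $g_l=X^\top(y-Xx_l)$. Set $Q_0=0$ and $Q_{l+1}=Q_l+h(y-Xx_l)$. Let $\Gamma=2^{\poly}$ be such that $\Vert X^\top\nabla\Psi\Vert_\infty\leq\Gamma-1$ in the tube, and let $h\leq1/(2\Gamma)$. Assume that $Q_l$ is in the tube and that $\Vert g_{l'}\Vert_\infty\leq\Gamma$ for $l'<l$. Then $\Vert\log(u_l\pm v_l)\mp X^\top Q_l\Vert_\infty\leq th\Gamma^2$. For small enough $h=2^{-\poly}t$, it follows that $x_l$ is within $2^{\poly}h$ of $\frac12\sinh(2X^\top Q_l)$, with a factor $2^{\poly}$ independent of $h$. In particular $\Vert g_l\Vert_\infty\leq\Gamma$. By induction, $(Q_l)$ is a perturbed Euler scheme with $E=2^{\poly}$, and the estimate of (1) applies.

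(3) Let $q_0=0$ and let $q_{l+1}$ be the projection of $q_l+sy/k$ on $K$. This is the implicit Euler scheme for Eq.~\eqref{eq:limit}, and the Crandall--Liggett estimate \cite{crandall} gives
\begin{equation}\label{eq:crandall}
\Vert q_k-q(s)\Vert\leq2s\Vert y\Vert/\sqrt k\,.
\end{equation}
Each projection is a convex quadratic program, which is solvable in polynomial time \cite{kozlov}. Projections are $1$-Lipschitz, so rounding errors only add up. Take $k=2^{\poly}$ and use Eq.~\eqref{eq:primal}.
\end{proof}

\subsection{Circuits of walls}\label{sec:circuits}

A \emph{circuit} has $m$ gates. Gate $j$ has a position $p_j$, a drift $a_j\in\R$ and a set $\cC_j$ of one or two \emph{walls}. A wall $c\in\cC_j$ is a constraint
\[
W_c(p)=\langle w_c,p\rangle-b_c\leq0\,,\qquad w_{c,j}=\sigma_c\in\{-1,1\}\,,\qquad w_{c,i}=0\ \text{ for }i>j\,.
\]
There are two kinds of gates. In a \emph{ceiling gate}, all walls have $\sigma_c=1$. In a \emph{play gate}, $a_j=0$ and there are two walls, with $W_c+W_{c'}=-2$.

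We fix $B\geq2$ such that $\Vert w_c\Vert_1+|b_c|\leq B$ for all walls, and we define the speeds
\[
\Lambda_0=0\,,\qquad\Lambda_j=10\left(|a_j|+B\Lambda_{j-1}+3\right)\,.
\]
Note that $\sum_j\Lambda_j\leq2\Lambda_m$.

A \emph{$\theta$-run} on $[0,T]$ is a path $p$ with $p(0)=0$, where each $p_j$ is $\Lambda_j$-Lipschitz, together with continuous nondecreasing \emph{pushes} $z_c$ with $z_c(0)=0$, such that:
\begin{enumerate}[label=(R\arabic*)]
\item\label{r1} $W_c(p(s))\leq\theta$ for all $c$ and $s$;
\item\label{r2} $|p_j(s)-a_js+\sum_{c\in\cC_j}\sigma_cz_c(s)|\leq\theta$ for all $j$ and $s$;
\item\label{r3} $z_c$ is constant on every interval where $W_c(p)<-\theta$.
\end{enumerate}

The \emph{ceiling} of a ceiling gate is $U_j=p_j-\max_{c\in\cC_j}W_c(p)$. It only depends on $p_1,\dots,p_{j-1}$, so it is $B\Lambda_{j-1}$-Lipschitz in time. The following is an approximate form of Skorokhod's reflection formula.

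\begin{lem}\label{lem:ceiling}
In a $\theta$-run, the total push $Z_j=\sum_{c\in\cC_j}z_c$ of a ceiling gate satisfies $|Z_j-(a_js-U_j)^*|\leq2\theta$.
\end{lem}

\begin{proof}
For $s'\leq s$, \ref{r1} and \ref{r2} give $Z_j(s)\geq Z_j(s')\geq a_js'-U_j(s')-2\theta$. Also $Z_j\geq0$. Conversely, assume $Z_j(s)>0$ and let $s'$ be the first time at which $Z_j$ takes this value. By \ref{r3}, $p_j(s')\geq U_j(s')-\theta$. By \ref{r2}, $Z_j(s)=Z_j(s')\leq a_js'-U_j(s')+2\theta$.
\end{proof}

\subsection{Diagonal linear networks simulate circuits}\label{sec:embedding}

Consider a circuit, numbers $\theta\in(0,1/2]$ and $T,P\geq1$, and an integer $k\geq1$. We assume:
\begin{equation}\label{eq:hyp}
\begin{gathered}
b_c\geq\theta\text{ for all walls, and}\\
\text{every $\theta$-run on an interval $[0,T']\subset[0,T]$ satisfies }\Vert p\Vert_\infty<P\,.
\end{gathered}
\end{equation}
Set $Y=16B\Lambda_m/\theta$, and choose positive numbers $\eta,\kappa_1,\dots,\kappa_m$ such that
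\begin{equation}\label{eq:params}
\eta^2\leq\frac{\theta}{8TB\Lambda_m}\,,\qquad\kappa_j\leq\frac1{4BP}\,,\qquad\sum_{j=1}^m\frac{\Lambda_j\eta^{2j}}{\kappa_j}\leq\frac Y4\,.
\end{equation}
We build a data set with $n=k+m$ rows. It has $k$ \emph{anchor} columns, equal to the first $k$ basis vectors of $\R^n$, and one column for each wall $c\in\cC_j$:
\begin{equation}\label{eq:data}
X_c=\left(\frac{1-\kappa_jb_c}{k}\,\one_k\,,\ \left(\kappa_j\eta^{-i}w_{c,i}\right)_{i\leq m}\right),\qquad
y=\left(Y\one_k\,,\ \left(\eta^ia_i\right)_{i\leq m}\right).
\end{equation}
The first $k$ dual coordinates will quickly reach the walls of the anchors. This moves the dual variable away from the center of the symmetric set $K$, to a region where only one side of each constraint matters.

By symmetry, the first $k$ coordinates of $q^\eps$ are equal. We write $q^\eps=(q_0\one_k,(\eta^ip_i)_{i\leq m})$, and we denote by $x_0^\pm$ the common value of $x^\pm$ on the anchors. For $c\in\cC_j$,
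\[
\langle X_c,q^\eps\rangle=(1-\kappa_jb_c)q_0+\kappa_j\langle w_c,p\rangle=1+(1-\kappa_jb_c)(q_0-1)+\kappa_jW_c(p)\,.
\]
With Eq.~\eqref{eq:dual}, this gives
\begin{equation}\label{eq:key}
x_c^+=\tfrac14\,(4x_0^+)^{1-\kappa_jb_c}\,e^{L\kappa_jW_c(p)}\,.
\end{equation}

\begin{proposition}\label{prop:embedding}
Let $\kappa=\min_j\kappa_j$. There is a universal constant $C$ such that the following holds on $[0,T]$ whenever
\[
L\geq L_0:=\frac{Cm}{\theta\kappa}\log\frac{YT}{\eta\kappa}\,.
\]
\begin{enumerate}[label=(\arabic*)]
\item The path $p$ is a $\theta$-run, with pushes that satisfy $|\kappa_j\eta^{-2j}s\,\ox^\eps_c(s)-z_c(s)|\leq\theta$ for $c\in\cC_j$.
\item We have $x_0^+\leq2Y$, the sum of $x_c^+$ over the walls is at most $Y/4$, and $\Vert x^-\Vert_\infty\leq e^{-L/2}$. Moreover, $x_0^+\geq Y/2$ for $s\geq1$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $c\in\cC_j$, define the reaction $\lambda_c$ and its value for $x_0^+=Y$:
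\[
\lambda_c=\kappa_j\eta^{-2j}x_c^+\,,\qquad
\widetilde\lambda_c=\tfrac14\kappa_j\eta^{-2j}(4Y)^{1-\kappa_jb_c}e^{L\kappa_jW_c(p)}\,.
\]
By Eq.~\eqref{eq:key}, $\lambda_c=\widetilde\lambda_c\,(x_0^+/Y)^{1-\kappa_jb_c}$, where the exponent is in $[3/4,1]$. In $\widetilde\lambda_c$, the factor in front of the exponential lies in $[\kappa/4,\eta^{-2m}Y]$. For $C$ large enough, $L\geq L_0$ therefore ensures that
\begin{gather}
W_c\geq\theta\ \Rightarrow\ \widetilde\lambda_c>\Lambda_m\,,\qquad
W_c\leq-\frac\theta2\ \Rightarrow\ \widetilde\lambda_c\leq\frac{\theta}{8T}\,,\label{eq:soft}\\
2m\,\eta^{-2m}e^{-L/2}\leq\frac{\theta}{4T}\,,\qquad\log(8Y)+4\leq\frac{L\kappa}2\,.\label{eq:largeL}
\end{gather}
Consider the inequalities
\begin{equation}\label{eq:bootstrap}
q_0\geq-\tfrac14\,,\qquad x_0^+\leq2Y\,,\qquad\Vert p\Vert_\infty\leq P\,,\qquad\widetilde\lambda_c\leq\Lambda_j/5\quad(c\in\cC_j)\,.
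\end{equation}
They are strict at $s=0$. Let $[0,T']\subset[0,T]$ be the largest interval on which they hold. We prove the conclusions on $[0,T']$, and we show that the inequalities are still strict at $T'$. This forces $T'=T$.

\emph{Step 1: the path is a run.}
By Eqs.~\eqref{eq:params} and \eqref{eq:bootstrap}, every column has an inner product at least $-1/2$ with $q^\eps$. Hence $\Vert x^-\Vert_\infty\leq e^{-L/2}$. Also $\lambda_c\leq2\widetilde\lambda_c$, so $\sum_{c\in\cC_j}\lambda_c\leq4\Lambda_j/5$. By Eq.~\eqref{eq:params}, $\sum_cx_c^+\leq Y/4$. The last $m$ rows of Eq.~\eqref{eq:dual} read
\begin{equation}\label{eq:p}
\frac{\diff p_i}{\diff s}=a_i-\sum_{c\in\cC_i}\sigma_c\lambda_c+e_i\,,
\end{equation}
where
\[
e_i=-\sum_{j>i}\sum_{c\in\cC_j}\eta^{2(j-i)}w_{c,i}\lambda_c+\sum_{j\geq i}\sum_{c\in\cC_j}\kappa_j\eta^{-2i}w_{c,i}x_c^-\,.
\]
By Eqs.~\eqref{eq:params} and \eqref{eq:largeL},
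\[
|e_i|\leq2\eta^2B\Lambda_m+2m\,\eta^{-2m}e^{-L/2}\leq\frac{\theta}{2T}\,.
\]
In particular, $|\diff p_i/\diff s|\leq|a_i|+4\Lambda_i/5+1\leq\Lambda_i$.

Let $z_c(s)$ be the integral of $\lambda_c$ over the times in $[0,s]$ where $W_c\geq-\theta$. Then \ref{r3} holds. By Eq.~\eqref{eq:soft}, \ref{r1} holds, and the integral of $\lambda_c$ over the other times is at most $\theta/4$. Integrating Eq.~\eqref{eq:p} gives \ref{r2}. The estimate in (1) also follows, as $x_c^-$ contributes at most $\theta/4$ to it. So $p$ is a $\theta$-run on $[0,T']$, and $\Vert p\Vert_\infty<P$ by Eq.~\eqref{eq:hyp}.

\emph{Step 2: the anchors.}
The first row of Eq.~\eqref{eq:dual} and Step~1 give
\[
-\frac Y4\leq\frac{\diff q_0}{\diff s}-(Y-x_0^+)\leq1\,,\qquad x_0^+=\tfrac14e^{L(q_0-1)}\,.
\]
The derivative of $q_0$ would be negative at $x_0^+=2Y$, so this value is not reached. The derivative is at least $Y/4$ whenever $x_0^+\leq Y/2$, and the value $Y/2$ corresponds to $q_0=1+\log(2Y)/L\in[1,2]$. Thus $q_0\geq0$ at all times, and $x_0^+\geq Y/2$ for $s\geq8/Y$. Note that $8/Y\leq1$.

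\emph{Step 3: the reactions.}
Suppose that $\widetilde\lambda_c=\Lambda_j/5$ at time $T'$, for some $c\in\cC_j$. By Eq.~\eqref{eq:soft}, $W_c>-\theta/2$ at this time. For $s\leq8/Y$, we have $W_c\leq-\theta+8B\Lambda_m/Y=-\theta/2$. Hence $T'>8/Y$, and Step~2 gives
\[
\lambda_c\geq\widetilde\lambda_c/2=|a_j|+B\Lambda_{j-1}+3\,.
\]
If gate $j$ has a wall $c'$ of opposite sign, then $W_{c'}=-2-W_c\leq-\theta/2$, so $\lambda_{c'}\leq1$. A second wall of the same sign can only decrease the derivative of $W_c$. Therefore, by Eq.~\eqref{eq:p}, at time $T'$,
\[
\frac{\diff W_c}{\diff s}\leq|a_j|-\lambda_c+1+|e_j|+B\Lambda_{j-1}<0\,.
\]
But $\widetilde\lambda_c$ is an increasing function of $W_c$, and its maximum over $[0,T']$ is reached at $T'$. This is a contradiction. So all the inequalities~\eqref{eq:bootstrap} are strict at $T'$.
\end{proof}

\subsection{A circuit that evaluates a quantified formula}\label{sec:qbf}

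Let $\rho=1/(40(N+1))$ and $\theta=\rho/10$. A \emph{signal} is an affine function $F$ of the positions of the gates built so far, and $F(0)$ is its initial value. All the statements of this section hold in every $\theta$-run.

A ceiling gate is \emph{fast} if its drift is $a_j=B\Lambda_{j-1}+3$, so that $\Lambda_j=20a_j$. The walls below do not depend on the drifts. We can thus fix the walls first, then $B$, and then the drifts.

\paragraph*{Clipping.}
Given signals $F$ and $G$, let $h=\min(F(0),G(0))$. Add a fast gate with walls $p_j\leq F-h+\theta$ and $p_j\leq G-h+\theta$. The function $a_js-U_j$ is nondecreasing and starts at $-\theta$, so it is within $\theta$ of its record. By Lemma~\ref{lem:ceiling} and \ref{r2}, the signal $p_j+h$ is within $5\theta$ of $\min(F,G)$ at all times. With two such gates, we obtain a signal $[F]$ such that
\[
\left|[F]-\min(1,\max(0,F))\right|\leq\rho\,.
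\]

\paragraph*{Logic.}
A signal with values in $[-\rho,1+\rho]$ is \emph{on} when it is at least $1-\rho$, and \emph{off} when it is at most $\rho$. It may be neither. For at most $N+1$ such signals, set
\[
\mathrm{OR}(F_1,F_2,\dots)=\Big[2\sum_lF_l-\tfrac12\Big]\,.
\]
This signal is on when some input is on, and off when all inputs are off. Negation is $F\mapsto1-F$. By De Morgan's law we obtain a signal $\mathrm{AND}$, which is on when all inputs are on, and off when some input is off.

\paragraph*{Memory.}
Let $S$ and $R$ be signals with values in $[-\rho,1+\rho]$, and let $F=2S-2R$. Add a play gate with walls $|\Pi-F|\leq1$, where $\Pi=p_j+F(0)$. Define $\mathrm{LATCH}(S,R)=[2\Pi]$.

\begin{lem}\label{lem:latch}
Let $s_0\leq s$. If $S$ is on at time $s_0$ and $R$ is off during $[s_0,s]$, then $\mathrm{LATCH}(S,R)$ is on at time $s$. If $R$ is on at time $s_0$ and $S$ is off during $[s_0,s]$, then $\mathrm{LATCH}(S,R)$ is off at time $s$.
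\end{lem}

\begin{proof}
In the first case, $F(s_0)\geq2-4\rho$, so $\Pi(s_0)\geq1-4\rho-\theta$ by \ref{r1}. Let $s'$ be the last time in $[s_0,s]$ at which this inequality on $\Pi$ holds. During $(s',s]$ we have $F\geq-4\rho$, hence $\Pi-F-1<-\theta$. By \ref{r3}, the upper wall does not push. By \ref{r2}, $\Pi(s)\geq\Pi(s')-2\theta\geq1/2$. In the second case, the symmetric argument gives $\Pi(s)\leq-1/2$.
\end{proof}

\paragraph*{Sweeps.}
The first gate is a ceiling gate with drift $1$ and wall $p_1\leq1$. By Lemma~\ref{lem:ceiling}, $|p_1-\min(s,1)|\leq3\theta$. Set $G_1=10p_1$ and, for $i=1,\dots,r$,
\begin{gather*}
G_{i+1}=10\left([G_i-3]-[G_i-4]+[G_i-6]-[G_i-7]\right)\,,\\
R_i=[2-G_i]\,,\qquad D_i^1=[G_i-5]\,,\qquad D_i^0=1-D_i^1\,.
\end{gather*}
Since $40\rho\leq1$, we have at all times
\begin{equation}\label{eq:sweep}
G_{i+1}>1\ \Rightarrow\ G_i\in(3,5)\cup(6,8)\,,\qquad
G_i\in\{4,7\}\ \Rightarrow\ G_{i+1}\geq9\,.
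\end{equation}
We say that level $i$ is \emph{awake} when $G_i>1$. No level is awake at time $0$. When level $i$ is awake, Eq.~\eqref{eq:sweep} shows that each $G_l$ with $l<i$ lies in $(3,5)$ or in $(6,8)$. We set $\beta_l(s)=0$ in the first case and $\beta_l(s)=1$ in the second. Then $D_l^\alpha$ is on if $\alpha=\beta_l(s)$, and off otherwise. By continuity, the partial assignment $\beta_{<i}(s)$ is constant on any interval during which level $i$ is awake.

\paragraph*{Evaluation.}
For each clause of $\varphi$, take the $\mathrm{OR}$ of its literals, where $D_i^1$ represents $\beta_i$ and $D_i^0$ its negation. Let $V_{r+1}$ be the $\mathrm{AND}$ of these signals and of $[G_{r+1}-8]$. For $i=r,\dots,1$ and $\alpha\in\{0,1\}$, set
\[
S_i^\alpha=\mathrm{AND}(V_{i+1},D_i^\alpha)\,,\qquad O_i^\alpha=\mathrm{LATCH}(S_i^\alpha,R_i)\,.
\]
Let $V_i=\mathrm{AND}(O_i^0,O_i^1)$ if $\beta_i$ is universally quantified, and $V_i=\mathrm{OR}(O_i^0,O_i^1)$ otherwise. We denote by $\Phi_i(\beta_{<i})$ the formula~\eqref{eq:qbf} without its first $i-1$ quantifiers.

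\begin{lem}\label{lem:qbf}
For all $i\leq r+1$ and all times $s$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $V_i(s)$ is not off, then level $i$ is awake at time $s$ and $\Phi_i(\beta_{<i}(s))$ is true.
\item If $G_i(s)\geq9$ and $\Phi_i(\beta_{<i}(s))$ is true, then $V_i(s)$ is on.
\end{enumerate}
\end{lem}

\begin{proof}
For $i=r+1$, both claims follow from the definition of $V_{r+1}$. Assume that they hold for $i+1$.

(a) Let $s_0\leq s$ be the last time at which $G_i\leq1$. Then $R_i(s_0)$ is on. Suppose that $O_i^\alpha(s)$ is not off. By Lemma~\ref{lem:latch}, $S_i^\alpha(s')$ is not off for some $s'\in[s_0,s]$. So neither $V_{i+1}(s')$ nor $D_i^\alpha(s')$ is off. By induction, level $i+1$ is awake at time $s'$, we have $\beta_i(s')=\alpha$, and $\Phi_{i+1}(\beta_{<i}(s'),\alpha)$ is true. Level $i$ is then awake at time $s'$, so $s'>s_0$. It stays awake during $[s',s]$, and hence $\beta_{<i}(s')=\beta_{<i}(s)$.

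If $V_i(s)$ is not off, this argument applies to both values of $\alpha$ in the universal case, and to at least one in the existential case. This proves (a).

(b) Let $s_0<s$ be the last time at which $G_i=2$. During $[s_0,s]$, level $i$ is awake and $R_i$ is off. Let $\alpha$ be such that $\Phi_{i+1}(\beta_{<i}(s),\alpha)$ is true. By the intermediate value theorem, $G_i(s')=4+3\alpha$ for some $s'\in[s_0,s]$. At this time, $\beta_i=\alpha$ and $G_{i+1}\geq9$. By induction, $V_{i+1}(s')$ is on, and so is $S_i^\alpha(s')$. By Lemma~\ref{lem:latch}, $O_i^\alpha(s)$ is on. This proves (b).
\end{proof}

\paragraph*{Output.}
The last gate, of index $m$, is a fast gate with the two walls
\[
W_1=p_m-2+V_1\,,\qquad W_2=p_m-1-V_1\,.
\]
They will be the columns $1$ and $2$ of the design. For $s\geq1$ we have $G_1\geq9$. By Lemma~\ref{lem:qbf}, $V_1$ is then on if $\Phi$ is true and off otherwise. Hence
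\begin{equation}\label{eq:out-wall}
\chi\cdot(W_1-W_2)=\chi\cdot(2V_1-1)\geq\tfrac12\qquad\text{for }s\geq1\,.
\end{equation}
By \ref{r1} and \ref{r3}, the wall with the smaller value does not push after time $1$. As $0\leq U_m\leq3/2$, Lemma~\ref{lem:ceiling} gives $|z_1+z_2-a_ms|\leq2$. So the push of that wall is at most $a_m+2$. Since $a_m\geq30$,
\begin{equation}\label{eq:out-push}
\chi\cdot(z_1-z_2)\geq a_m(s-2)-6\geq\frac{a_ms}2+2\theta\qquad\text{for }s\geq5\,.
\end{equation}

\paragraph*{Size.}
The circuit has $m=O(N)$ gates, and $b_c\geq\theta$ for all walls. The clipped signals, the signals $\Pi$, and the positions $p_1$ and $p_m$ are bounded by a universal constant. Each argument of a clipping is an affine combination of these, with coefficients of total size $O(N)$. So all signals, and all positions, are $O(N)$ in every $\theta$-run. Thus Eq.~\eqref{eq:hyp} holds for any $T$, with $B$ and $P$ of order $N$. Finally, $\Lambda_m\leq(20B)^{O(m)}$.

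\subsection{Proofs of Thms.~\ref{thm:fixed}, \ref{thm:macro} and Cor.~\ref{cor:variational}}\label{sec:proof-hard}

We apply Prop.~\ref{prop:embedding} to this circuit, with $k=1$, $T=6\cdot2^N$ and $\eta=\theta/(8TBP\Lambda_m)$. The two theorems use different choices of the $\kappa_j$. In both cases, the data~\eqref{eq:data} are computable in polynomial time. For $L\geq L_0$, Eq.~\eqref{eq:out-push} gives
\begin{equation}\label{eq:out-average}
\chi\cdot\left(\ox_1^\eps(s)-\ox_2^\eps(s)\right)\geq\frac{a_m\eta^{2m}}{2\kappa_m}\qquad\text{for }s\in[5,T]\,.
\end{equation}

\begin{proof}[Proof of Thm.~\ref{thm:fixed}]
Membership in $\PSPACE$ is Lemma~\ref{lem:space}(1). For hardness, take $\kappa_j=\kappa=1/(4BP)$ for all $j$. Eq.~\eqref{eq:params} holds because $\eta\leq\kappa$ and $Y\geq64\Lambda_m$. Now $L_0$ is polynomial in $N$. Choose $\eps=2^{-l}$, where $l$ is a polynomially bounded integer such that $L=l\log2\geq L_0$.

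By homogeneity of Eq.~\eqref{eq:flow}, the trajectory for the data $(X,y/\eps)$ and the initialization $u=\one$, $v=0$ is
\[
x(t)=\eps^{-1}x^\eps(s)=\tfrac12\sinh\left(LX^\top q^\eps(s)\right)\,,\qquad s=\frac{2t}{\eps L}\,.
\]
These data have polynomial length. Let $t_0=2l\eps$, which corresponds to $s=4/\log2\in[5,6]$. For $t\in[t_0,2^Nt_0]$, we have $s\in[5,T]$ and $4x_0^+\in[2Y,8Y]$. By Eqs.~\eqref{eq:key}, \eqref{eq:out-wall} and \eqref{eq:largeL},
\[
\chi L\langle X_1-X_2,q^\eps\rangle=\chi\log\frac{x_1^+}{x_2^+}\geq\frac{L\kappa}2-\log(8Y)\geq4\,.
\]
As $\sinh'\geq1$, we get $\chi\cdot(x_1(t)-x_2(t))\geq2$. For the average, Eqs.~\eqref{eq:out-average} and \eqref{eq:largeL} give $\chi\cdot(\ox_1(t)-\ox_2(t))\geq e^L\eta^{2m}\geq1$. The claim on gradient descent follows from Lemma~\ref{lem:space}(2) with $\tau=1/2$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:macro}]
Take $\kappa_j=\eta^j$ for $j<m$, and $\kappa_m=8\Lambda_m\eta^{2m}/Y$. The sum in Eq.~\eqref{eq:params} is at most $2\Lambda_m+Y/8\leq Y/4$. As $\kappa_j\leq\eta^j$ for all $j$, the first entry of each column is in $[3/4,1]$, and the other entries form a vector of norm at most $1+\eta B$. So the column norms are in $[1/2,2]$.

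We have $Y\leq\Vert y\Vert\leq Y+\Lambda_m\leq\frac{65}{64}Y$. By Prop.~\ref{prop:embedding}(2), $\Vert\ox^\eps(s)\Vert_1\leq3Y$. Since $\Lambda_m=20a_m$, the right-hand side of Eq.~\eqref{eq:out-average} equals $Y/320$, which is at least $\Vert y\Vert/330$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:variational}]
Take the instance of Thm.~\ref{thm:macro} and $s=5$. Any minimizer $x$ of $J$ satisfies
\[
\chi\cdot(x_1-x_2)\geq\left(\frac1{330}-\frac3{1000}\right)\Vert y\Vert>0\,,
\]
so it reveals whether $\Phi$ is true. With an $\mathsf{NP}$ oracle, a minimizer can be found in polynomial time: find the minimal value by binary search, then fix the bits of $x$ one by one. Thus $\PSPACE\subset\mathsf P^{\mathsf{NP}}$. The reverse inclusion always holds. If no oracle is needed, the same argument gives $\PSPACE=\mathsf P$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:count}}\label{sec:proof-count}

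\paragraph*{Upper bound.}
Modulo $\ker X^\top$, the set $K$ is a polytope of dimension at most $n$ with at most $2d$ facets. By the upper bound theorem \cite{mcmullen}, it has no more faces than the dual cyclic polytope with the same dimension and number of facets. That polytope is simple, so each of its vertices lies in at most $2^n$ faces. It has at most $2\binom{2d}{\lfloor n/2\rfloor}$ vertices. We conclude by Lemma~\ref{lem:limit}.

\paragraph*{Lower bound.}
We use the following fact, which is seen by extracting convergent subsequences of breakpoints:
\begin{equation}\label{eq:lsc}
\begin{gathered}
\text{a uniform limit of continuous functions with at most $l$ affine pieces}\\
\text{has at most $l$ affine pieces.}
\end{gathered}
\end{equation}
An anchor would cost one dimension, so we work directly with Eq.~\eqref{eq:limit}.

\begin{lem}\label{lem:lift}
Let $q$ be the limit path of an $n\times d$ instance, and let $F=\min_{i\leq k}(\langle w_i,.\rangle+b_i)$. There are a constant $G$ and, for all small $\eta>0$, an $(n+1)\times(d+k)$ instance whose limit path $(q',\eta p)$ satisfies $p=G+F(q')$ on $[1,2]$. Moreover, $q'\to q$ uniformly on $[1,2]$ as $\eta\to0$.
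\end{lem}

\begin{proof}
Extend the old columns by a zero. Add the columns $(-w_i,1/\eta)/(G+b_i)$ and take the target $(y,\eta a)$. The constants $G$ and $a$ are chosen below, and $\eta\leq1/a$. The new constraints are $|p-\langle w_i,q'\rangle|\leq G+b_i$.

The speed of the path is at most $\Vert y\Vert+1$. We can thus fix $G$, independently of $a$ and $\eta$, such that $G+b_i\geq1+|\langle w_i,q'\rangle|$ on $[0,2]$. No new constraint is active while $|p|<1$. Hence $p\geq0$, and the lower sides of the new constraints are never reached. Therefore
\[
\frac{\diff p}{\diff s}=a-\sum_i\lambda_i\,,\qquad\frac{\diff q'}{\diff s}\in y-N_K(q')+\eta^2\sum_i\lambda_iw_i\,,
\]
with reactions $\lambda_i\geq0$ that vanish when the gap $G+F(q')-p$ is positive. While it is positive, this gap decreases at rate at least $a-(\Vert y\Vert+1)\max_i\Vert w_i\Vert$. For $a$ large enough, it is thus zero on $[1,2]$. Finally, $p\geq0$ gives $\int_0^2\sum_i\lambda_i\leq2a$. By monotonicity of $N_K$, we get $\Vert q'-q\Vert\leq2a\eta^2\max_i\Vert w_i\Vert$ on $[0,2]$.
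\end{proof}

Call a function on $[1,2]$ \emph{$(n,d)$-reachable} if it is a uniform limit of affine functions of limit paths of $n\times d$ instances. Let $f$ be such a function, and let $F_1,F_2:\R\to\R$ be concave with at most $k$ affine pieces. By Lemma~\ref{lem:lift}, $F_1(f)$ is $(n+1,d+k)$-reachable. By two applications of the lemma, $F_1(f)-F_2(f)$ is $(n+2,d+2k)$-reachable.

Let $k=\lfloor d/n\rfloor$ and $l=\lfloor n/2\rfloor$. The function $s-1$ is $(1,1)$-reachable, with $X=0$ and $y=1$. Consider a zigzag map with $k$ affine pieces, each of which maps a subinterval of $[0,1]$ onto $[0,1]$. Sorting its kinks by sign writes it as $F_1-F_2$. Apply this map $l-1$ times to $s-1$. Then apply a strictly increasing concave map with $k$ pieces on $[0,1]$. The result has $k^l$ pieces, and it is $(2l,1+(2l-1)k)$-reachable. By Eq.~\eqref{eq:lsc}, some instance of this size has at least $k^l$ saddles. Padding it with zero rows and columns completes the proof. \qed

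\section{The nearly orthonormal case --- proofs of the results}\label{sec:proofs-ortho}

The two walls of a gate give strongly correlated columns, so the circuit of Sec.~\ref{sec:qbf} cannot be used here. In Sec.~\ref{sec:records}, we reduce to a model with one wall per gate, in which the only nonlinear operation is the record. We then show that this model still evaluates quantified formulas. The proofs are completed in Sec.~\ref{sec:final}.

\subsection{Reductions}\label{sec:records}

\subsubsection{Reduction of record networks to nearly orthonormal designs}

A \emph{record network} of size $m$ is a list of functions on $[0,1]$ of the form
\[
\zeta_j=E_j^*\,,\qquad E_j(s)=\alpha_js-b_j+\sum_{i<j}A_{ji}\zeta_i(s)\,,\qquad b_j\geq0\,,
\]
with rational coefficients. A function is \emph{available} if it is a rational linear combination of $1$, $s$ and the $\zeta_j$. If $E$ is available and $E(0)\leq0$, then one more node makes $E^*$ available.

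If the positive part of each $E_j$ is nondecreasing, the records are just positive parts, and the network can be evaluated at time $s$ without looking at the past. This is the counterpart in this model of the monotonicity assumption of \cite{berthier25}.

\begin{lem}\label{lem:records}
Let a record network of size $m$, an integer $d>m$ and a rational $\tau\in(0,1/8]$ be given. In time polynomial in $d$ and in the length of the input, one can compute $\eta>0$, $y$ and an invertible $X\in\R^{d\times d}$, with one column labeled $j$ for each node, such that:
\begin{enumerate}[label=(\arabic*)]
\item $|\eta^{-j}s\,\ox_j(s)-\zeta_j(s)|\leq\tau$ on $(0,1]$;
\item if $E_j\leq-1/2$ on $[0,1]$, then $\ox_j(1)=0$;
\item if $d\geq5m$, then $\Vert M-I\Vert\leq9\sqrt{m/d}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $B=2+\max_j(b_j+\sum_i|A_{ji}|)$ and $\theta=\frac\tau2(4B)^{-m}$. Give gate $j$ a drift and a single wall:
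\[
a_j=\alpha_j+\sum_{i<j}A_{ji}a_i\,,\qquad p_j\leq U_j=b_j+\theta+\sum_{i<j}A_{ji}p_i\,.
\]
Then $a_js-U_j=\alpha_js-b_j-\theta+\sum_iA_{ji}(a_is-p_i)$. In a $\theta$-run, \ref{r2} shows that this differs from $E_j$ by at most $\theta+B(\theta+\max_{i<j}|z_i-\zeta_i|)$. The record is $1$-Lipschitz for the uniform norm. By Lemma~\ref{lem:ceiling} and induction on $j$,
\begin{equation}\label{eq:records}
|a_js-U_j-E_j|\leq(4B)^j\theta\leq\frac\tau2\,,\qquad|z_j-\zeta_j|\leq(4B)^j\theta\leq\frac\tau2\,.
\end{equation}
Apply Prop.~\ref{prop:embedding} with $T=1$, $P=\Lambda_m+1$, $k=d-m$, $\eta=\theta/(8BPk)$ and $\kappa_j=\eta^j$. Eqs.~\eqref{eq:hyp} and \eqref{eq:params} hold. The design is
\[
X=\begin{pmatrix}I_k&V\\0&G\end{pmatrix},
\]
where $G$ is upper triangular with unit diagonal. So $X$ is invertible, and (1) follows from Prop.~\ref{prop:embedding}(1) and Eq.~\eqref{eq:records} as $\eps\to0$.

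In case (2), \ref{r2} gives $W_j\leq a_js+\theta-U_j\leq-1/2+\tau$. By Eq.~\eqref{eq:key} and Prop.~\ref{prop:embedding}(2), $x_j^\eps\to0$ uniformly on $[0,1]$.

The entries of $V$ are in $[0,1/k]$, so $\Vert V\Vert\leq\sqrt{m/k}$. Also $\Vert G-I\Vert\leq\sqrt m\,\eta B\leq\sqrt{m/k}$. If $d\geq5m$, then $\Vert X-I\Vert\leq2\sqrt{m/k}\leq1$. It follows that $\Vert M-I\Vert\leq6\sqrt{m/k}\leq9\sqrt{m/d}$.
\end{proof}

\subsubsection{Reduction of quantified formulas to record networks}

Let $\omega_l(s)$ be the $l$-th binary digit of $s\in[0,1)$, and let $I_l(s)=\int_0^s\omega_l$. For $\alpha,\alpha'\in\{0,1\}$, let $I_l^{\alpha\alpha'}(s)$ be the time spent before $s$ with $(\omega_l,\omega_{l+1})=(\alpha,\alpha')$.

\begin{lem}\label{lem:clock}
There is a record network of size $2l-1$ in which $I_1,\dots,I_l$ are available, as well as $I_i^{10}$ and $I_i^{11}$ for $i<l$.
\end{lem}

\begin{proof}
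We have $I_1=(s-1/2)^*$. Let $h=2^{-i-1}$, a quarter of the period of $\omega_i$. We claim that
\[
I_i^{01}=\left(s-\tfrac32I_i-h\right)^*\,,\qquad I_i^{11}=\left(\tfrac32I_i-\tfrac12s\right)^*\,.
\]
The first function in parentheses starts each period at distance $h$ below its record. It rises with slope $1$ for two quarters, then falls by $h$. So its record grows exactly during the second quarter. The second function starts each period at its record. It falls by $h$ over two quarters, then rises with slope $1$. So its record grows exactly during the fourth quarter. This proves the claim. Finally, $I_{i+1}=I_i^{01}+I_i^{11}$ and $I_i^{10}=I_i-I_i^{11}$.
\end{proof}

\begin{lem}\label{lem:record-qbf}
From $\Phi$, one can compute in polynomial time a record network whose last node satisfies $\zeta_m(1)=1/2$ if $\Phi$ is true, and $E_m\equiv-1/2$ if $\Phi$ is false.
\end{lem}

\begin{proof}
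Start from Lemma~\ref{lem:clock} with $l=2r+2$. For $0\leq i\leq r$, divide $[0,1]$ into \emph{$i$-blocks} of length $4^{-i}$, and set
\[
H_i=4^{i+1}I_{2i+1}^{10}\,,\qquad H_i'=4^{i+1}I_{2i+1}^{11}\,,\qquad\Delta_i=H_i-H_i'\,.
\]
In each $i$-block, $H_i$ rises by $1$ during the third quarter and $H_i'$ rises by $1$ during the fourth. They are constant otherwise. So $\Delta_i$ is a tent of height $1$ on the second half of each $i$-block. An \emph{$i$-train} is a function $g\Delta_i$, where $g$ takes values in $\{0,1\}$ and is constant on $i$-blocks. We describe two operations on available trains.

\emph{Masking.}
Let $S$ be an $i$-train, and consider a clause in the digits $\omega_1,\dots,\omega_{2i}$. Let $O$ be the sum of the integrals of its literals, each of which is some $I_j$ or $s-I_j$. Set $E=4^{i+1}O-S$. On an $i$-block where the clause is true, $E$ is nondecreasing, because $S$ is $4^{i+1}$-Lipschitz. On an $i$-block where the clause is false, $O$ is constant, so $E$ dips by $S$ and comes back. Hence $E^*-E$ equals $0$ on the blocks of the first kind and $S$ on those of the second. Thus $S-(E^*-E)$ is the product of $S$ by the indicator of the clause. This operation uses one node.

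\emph{Negated disjunction.}
Let $S$ be an $(i+1)$-train. Mask it by the clause ``$\omega_{2i+1}=0$''. This gives a train $S'$ that vanishes on the second half of each $i$-block. Let $g\in\{0,1\}$ be the maximum of $S'$ on each $i$-block. We claim that
\[
(S'+H_i)^*-(S'+H_i')^*=(1-g)\Delta_i\,.
\]
Suppose that, at the start of an $i$-block, the two functions and their records all equal an integer $j$. During the first half the two records coincide, and they end at $j+g$. If $g=1$, they do not move during the second half. If $g=0$, they follow $H_i$ and $H_i'$ respectively. In both cases the identity holds on the block, and all four quantities equal $j+1$ at its end. The claim follows by induction on the blocks.

We now identify $\beta_i$ with $\omega_{2i}$. Mask $\Delta_r$ by each clause of $\varphi$ in turn, which gives the train $g_r\Delta_r$ with $g_r=\varphi$. Then apply the second operation for $i=r-1,\dots,0$. The first two quarters of an $i$-block correspond to the two values of $\beta_{i+1}$. We thus obtain trains $g_i\Delta_i$ with
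\[
g_i(\beta_1,\dots,\beta_i)=\lnot\,\exists\beta_{i+1}\ g_{i+1}(\beta_1,\dots,\beta_{i+1})\,.
\]
Since $\lnot\exists\lnot\exists$ is equivalent to $\forall\exists$, the constant $g_0$ is the truth value of $\Phi$. Take $E_m=g_0\Delta_0-1/2$. The network has $O(N)$ nodes, and its coefficients have $O(N)$ bits.
\end{proof}

\subsection{Proofs}\label{sec:final}

\begin{proof}[Proof of Prop.~\ref{prop:easy}]
The lasso minimizer $x(\mu)$ is unique and continuous in $\mu$. Its support and signs change finitely many times. On an interval where the support is $\mathcal A$ and the signs are $\sigma$, we have $x_{\mathcal A}(\mu)=M_{\mathcal{AA}}^{-1}(X_{\mathcal A}^\top y-\sigma/\mu)$. The assumption gives $\Vert M_{\mathcal{AA}}^{-1}-I\Vert\leq1/\sqrt d$, so $\sigma\circ M_{\mathcal{AA}}^{-1}\sigma$ has nonnegative entries. Hence each $|x_j(\mu)|$ is nondecreasing, and $\mu x(\mu)$ is coordinate-wise monotone.

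By Eq.~\eqref{eq:berthier}, which is \cite[Thm.~2.1]{berthier25}, and by strong convexity, $\ox(s)$ is the lasso minimizer at $\mu=s$. It can be computed in polynomial time \cite{kozlov}. Its support only grows, and $q(s)=s(y-X\ox(s))$ is affine while the support is constant. So there are at most $d+1$ saddles.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:ortho}]
Membership in $\PSPACE$ is Lemma~\ref{lem:space}(3). For hardness, apply Lemma~\ref{lem:records} to the network of Lemma~\ref{lem:record-qbf}, with $\tau=1/8$ and a polynomially bounded $d\geq(81m)^{1/(2\gamma)}$. Then $\Vert M-I\Vert\leq d^{-1/2+\gamma}$. We have $\ox_m(1)\geq\eta^m/4$ if $\Phi$ is true, and $\ox_m(1)=0$ otherwise.

By Eqs.~\eqref{eq:limit} and \eqref{eq:primal}, multiplying $y$ by $a>0$ turns $\ox(s)$ into $a\,\ox(as)$. Take $a=4\eta^{-m}$ and $s=1/a$, and place the column labeled $m$ first.
\end{proof}

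\begin{proof}[Proof of Thm.~\ref{thm:ortho-count}]
Let $1\leq l\leq d/2$. Apply Lemma~\ref{lem:records} to the network of Lemma~\ref{lem:clock}, which has size $m=2l-1$. As $\tau\to0$, the function $I_l$ is a uniform limit of linear functions of $s\,\ox(s)=X^{-1}(sy-q(s))$. It has $2^l$ affine pieces. By Eq.~\eqref{eq:lsc}, the instance has at least $2^l$ saddles when $\tau$ is small enough. The choice $l=\lfloor d/2\rfloor$ proves the second claim.

For the first claim, take $l=\lfloor\delta^2d/162\rfloor$. If $l=0$, the design $X=I$ suffices. Otherwise, $d\geq5m$ and $\Vert M-I\Vert\leq9\sqrt{m/d}\leq\delta$.
\end{proof}

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}

\bibitem{adler} I.~Adler, C.~Papadimitriou, and A.~Rubinstein. On simplex pivoting rules and complexity theory. In \emph{IPCO}, 2014.

\bibitem{ali} A.~Ali, J.~Z. Kolter, and R.~J. Tibshirani. A continuous-time view of early stopping for least squares. In \emph{AISTATS}, 2019.

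\bibitem{amenta} N.~Amenta and G.~M. Ziegler. Deformed products and maximal shadows of polytopes. \emph{Contemporary Mathematics}, 223, 1999.

\bibitem{berthier23} R.~Berthier. Incremental learning in diagonal linear networks. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem{berthier25} R.~Berthier. Diagonal linear networks and the lasso regularization path. arXiv:2509.18766, 2025.

\bibitem{bpv} R.~Berthier and L.~Pillaud-Vivien. Incremental learning in mirror flows. arXiv:2606.23198, 2026.

\bibitem{brezis} H.~Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{burger} M.~Burger, M.~M\"oller, M.~Benning, and S.~Osher. An adaptive inverse scale space method for compressed sensing. \emph{Mathematics of Computation}, 82, 2013.

\bibitem{chatziafratis} V.~Chatziafratis, T.~Roughgarden, and J.~R. Wang. On the computational power of online gradient descent. In \emph{COLT}, 2019.

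\bibitem{crandall} M.~G. Crandall and T.~M. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. \emph{American Journal of Mathematics}, 93, 1971.

\bibitem{efron} B.~Efron, T.~Hastie, I.~Johnstone, and R.~Tibshirani. Least angle regression. \emph{Annals of Statistics}, 32, 2004.

\bibitem{fearnley} J.~Fearnley and R.~Savani. The complexity of the simplex method. In \emph{STOC}, 2015.

\bibitem{gamarnik} D.~Gamarnik and D.~Katz. The stability of the deterministic Skorokhod problem is undecidable. \emph{Queueing Systems}, 79, 2015.

\bibitem{gartner} B.~G\"artner, M.~Jaggi, and C.~Maria. An exponential lower bound on the complexity of regularization paths. arXiv:0903.4817, 2009.

\bibitem{klee} V.~Klee and G.~J. Minty. How good is the simplex algorithm? In \emph{Inequalities III}. Academic Press, 1972.

\bibitem{kozlov} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 20, 1980.

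\bibitem{krasnoselskii} M.~A. Krasnosel'skii and A.~V. Pokrovskii. \emph{Systems with Hysteresis}. Springer, 1989.

\bibitem{li} Z.~Li, Y.~Luo, and K.~Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. In \emph{ICLR}, 2021.

\bibitem{mairal} J.~Mairal and B.~Yu. Complexity analysis of the lasso regularization path. In \emph{ICML}, 2012.

\bibitem{mcmullen} P.~McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika}, 17, 1970.

\bibitem{morin} T.~L. Morin, N.~Prabhu, and Z.~Zhang. Complexity of the gravitational method for linear programming. \emph{Journal of Optimization Theory and Applications}, 108, 2001.

\bibitem{pesme} S.~Pesme and N.~Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. In \emph{NeurIPS}, 2023.

\bibitem{razin} N.~Razin and N.~Cohen. Implicit regularization in deep learning may not be explainable by norms. In \emph{NeurIPS}, 2020.

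\bibitem{stockmeyer} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{STOC}, 1973.

\bibitem{telgarsky} M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.

\bibitem{vardi} G.~Vardi and O.~Shamir. Implicit regularization in ReLU networks with the square loss. In \emph{COLT}, 2021.

\bibitem{vaskevicius} T.~Va\v{s}kevi\v{c}ius, V.~Kanade, and P.~Rebeschini. Implicit regularization for optimal sparse recovery. In \emph{NeurIPS}, 2019.

\bibitem{woodworth} B.~Woodworth, S.~Gunasekar, J.~D. Lee, E.~Moroshko, P.~Savarese, I.~Golan, D.~Soudry, and N.~Srebro. Kernel and rich regimes in overparametrized models. In \emph{COLT}, 2020.

\bibitem{wu} J.~Wu, P.~L. Bartlett, S.~M. Kakade, J.~D. Lee, and B.~Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025.

\end{thebibliography}

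\end{document}
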